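# Ambiguous chance constrained problems without coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erdoğan and Iyengar showed that a chance constrained problem whose distribution lies in a Prohorov ball can be approximated, with high probability, by imposing robust constraints around samples from the center of the ball. We give a short, self-contained proof of this result, both for the entire feasible set and for the optimal solution. The new step is a count of the patterns that bad decisions produce on an independent sample. It replaces the Strassen-Dudley theorem, the double sampling bound of Learning Theory, and the binomial estimates needed to combine them. For the feasible set, it also halves the sample size and covers every violation level larger than the radius of the ball.

## 1 Introduction

When the distribution of the parameters of a convex program is known only approximately, one is led to the *ambiguous chance constrained problem*

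$$\min\Big\{\mathbf c^T\mathbf x:\ \mathbf x\in\bar{\mathcal X}_\epsilon=\bigcap_{\mathbb Q\in\mathcal Q}\mathcal X_\epsilon(\mathbb Q)\Big\},\qquad \mathcal X_\epsilon(\mathbb Q)=\{\mathbf x\in\mathcal X:\mathbb Q(\mathbf h:f(\mathbf x,\mathbf h)>0)\le\epsilon\}. \tag{1}$$

Here $\mathcal X\subseteq\mathbf R^n$ is closed and convex, $\mathbf h$ ranges over $\mathcal H\subseteq\mathbf R^m$, $f$ is convex in $\mathbf x$, and $\mathcal Q=\{\mathbb Q:\rho_p(\mathbb Q,\mathbb Q_0)\le\beta\}$ is a ball in the Prohorov metric. Erdoğan and Iyengar [6] draw independent samples $\mathbf H^0_1,\dots,\mathbf H^0_N$ from $\mathbb Q_0$ and solve the *robust sampled problem*

$$\begin{array}{ll}\min&\mathbf c^T\mathbf x\\ \text{s.t.}&f(\mathbf x,\mathbf z)\le0\quad\forall\,\mathbf z\in\mathcal H\text{ with }\|\mathbf z-\mathbf H_i^0\|\le\beta,\quad i=1,\dots,N,\\ &\mathbf x\in\mathcal X.\end{array}\tag{2}$$

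Let $\mathcal Y[N]$ be the feasible set of (2) and $\widehat{\mathbf x}$ its optimal solution. The main result of [6] has three parts, which are Lemmas 6, 7 and 8 of the technical report.

**(I)** A fixed $\mathbf x\in\mathcal X\setminus\bar{\mathcal X}_\epsilon$ belongs to $\mathcal Y[N]$ with probability at most $e^{-(\epsilon-\beta)N}$.

**(II)** Fix $\mathbb Q\in\mathcal Q$. Suppose that $f$ has finite Vapnik-Chervonenkis (VC) dimension $d_f$ and that $\mu=\epsilon+2\log_2(\beta+2^{-\epsilon/2})$ is less than $\epsilon$. Then $\mathcal Y[N]\subseteq\mathcal X_\epsilon(\mathbb Q)$ with probability at least $1-\delta$, provided that

$$N\ge\frac{4d_f}{\epsilon-\mu}\log_2\frac{12}{\epsilon-\mu}+\frac4{\epsilon-\mu}\log_2\frac2{\delta(1-\beta)}\tag{3}$$

and that $N$ meets three further lower bounds.

**(III)** For $N\ge n$, the probability that $\widehat{\mathbf x}\notin\bar{\mathcal X}_\epsilon$ is at most $(eN/n)^ne^{-(\epsilon-\beta)(N-n)}$.

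In [6] all three parts rest on the Strassen-Dudley coupling theorem, and most of the work goes into (II). That proof separates cases according to which coupled pairs are close. It applies the $\epsilon$-net theorem [1, 10] in each case, and then estimates the resulting sum with a Chernoff bound and further algebra. The $\epsilon$-net theorem is in turn proved by double sampling. One could shorten the algebra by applying that theorem directly to the coupled pairs, but both imported theorems would remain.

Later work has concentrated on the optimal solution. Tseng, Bitar and Tang [15] improved the bound in (III). Sharp bounds without ambiguity are due to Campi and Garatti [5] and, for more general decision rules, to Calafiore [2]. It is now standard to handle a change of measure by enlarging the violation set and applying a bound for the sampling measure; see [3] and its references. This reduction does not give (II), because enlarged sets can have a much larger VC dimension than the original ones [12]. We know of no earlier proof of (II) other than the one in [6].

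This paper contributes the following.

(a) We prove directly that
$$\mathbb P\big(\mathcal Y[N]\not\subseteq\mathcal X_\epsilon(\mathbb Q)\big)\le\pi_f(N)\,(1+\epsilon-\beta)^{-N},$$
where $\pi_f$ is the growth function. The proof applies one inequality $N$ times, and uses no coupling, symmetrization or concentration bound. We have not found this argument in the literature, even for $\beta=0$.

(b) We deduce (II) for every $\epsilon>\beta$, with a threshold less than half of (3).

(c) We prove (I) and (III) without coupling, in a few lines each. These two proofs assemble known arguments and are included so that the whole result is established here.

The count in (a) has several relatives. Grouping concepts by their values on all but one random point is a step in Haussler's packing argument [9], and exchanging variables one at a time is Lindeberg's method. Goel, Hanneke, Moran and Shetty [8] measure a shrinking class by its behavior on random points. The expected number of patterns of a subclass is also used in [14, Remark 16].

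Section 2 fixes notation. Section 3 proves two classical combinatorial facts, and Section 4 proves the one property of the Prohorov metric that we need. Section 5 establishes (I)–(III), and Section 6 concludes.

## 2 Notation

We assume $0\le\beta<\epsilon<1$ and $0<\delta<1$, and we set $\gamma=\epsilon-\beta$. Nothing is lost, since for $\epsilon\le\beta$ statements (I) and (III) are trivial and (II) does not apply. For $\mathbf x\in\mathcal X$ let

$$\mathcal C_x=\{\mathbf z\in\mathcal H:f(\mathbf x,\mathbf z)\le0\},\qquad \mathcal S_x=\{\mathbf h\in\mathcal H:\mathcal B(\mathbf h)\subseteq\mathcal C_x\},$$

where $\mathcal B(\mathbf h)=\{\mathbf z\in\mathcal H:\|\mathbf z-\mathbf h\|\le\beta\}$. For $\mathcal I\subseteq\{1,\dots,N\}$ define the convex set

$$\mathcal Y[\mathcal I]=\{\mathbf x\in\mathcal X:\mathbf H_i^0\in\mathcal S_x\text{ for all }i\in\mathcal I\},$$

and write $\mathcal Y[k]$ for $\mathcal Y[\{1,\dots,k\}]$. In particular, $\mathcal Y[0]=\mathcal X$.

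The set $\mathcal H$ is Borel, and all measures are completed. As is implicit in [6], sets and maps defined by quantifying or minimizing over $\mathbf x$ or $\mathbf z$ are taken to be measurable. By the measurable projection theorem this is automatic when, for example, $\mathcal H$ is closed and $f$ is continuous.

## 3 Patterns and support constraints

Both facts in this section are well known. We give their proofs so that the argument is complete.

### 3.1 The growth function

The *pattern* of $\mathbf x$ on the points $\mathbf z_1,\dots,\mathbf z_N$ is the string $(\mathbf 1_{\mathcal C_x}(\mathbf z_1),\dots,\mathbf 1_{\mathcal C_x}(\mathbf z_N))$. The growth function $\pi_f(N)$ is the largest number of patterns that the decisions in $\mathcal X$ produce on a list of $N$ points. The VC dimension is $d_f=\sup\{N:\pi_f(N)=2^N\}$.

**Proposition 1 (Sauer [13])** *If $d_f<\infty$, then $\pi_f(N)\le t^{-d_f}(1+t)^N$ for all $0<t\le1$.*

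**Proof:** A family $\mathcal P\subseteq\{0,1\}^N$ *shatters* a set of coordinates if it realizes every binary string on them. We show that $|\mathcal P|\le t^{-d}(1+t)^N$ whenever $\mathcal P$ shatters no $d+1$ coordinates.

If $N=0$ or $d=0$, then $|\mathcal P|\le1$. Otherwise let $\mathcal P_b=\{u:(u,b)\in\mathcal P\}$ for $b=0,1$. The union of these two families shatters no $d+1$ coordinates, and their intersection shatters no $d$ coordinates. By induction on $N$,

$$|\mathcal P|=|\mathcal P_0\cup\mathcal P_1|+|\mathcal P_0\cap\mathcal P_1|\le(t^{-d}+t^{1-d})(1+t)^{N-1}=t^{-d}(1+t)^N.\qquad\blacksquare$$

### 3.2 Constraints that determine the optimal solution

Write $\mathbf x\prec\mathbf y$ if $(\mathbf c^T\mathbf x,x_1,\dots,x_n)$ lexicographically precedes $(\mathbf c^T\mathbf y,y_1,\dots,y_n)$. Let $\widehat{\mathbf x}_{\mathcal I}$ and $\widehat{\mathbf x}$ be the least elements of $\mathcal Y[\mathcal I]$ and $\mathcal Y[N]$, when these exist. If (2) has a unique optimal solution, as assumed in [6], that solution is $\widehat{\mathbf x}$. We use only that $\prec$ is a total order whose sets $\{\mathbf x:\mathbf x\prec\mathbf y\}$ are convex, so any tie-breaking rule with this property is also covered.

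**Proposition 2 (Levin [11]; Calafiore and Campi [4])** *If $N\ge n$ and $\widehat{\mathbf x}$ exists, then $\widehat{\mathbf x}=\widehat{\mathbf x}_{\mathcal I}$ for some $\mathcal I$ with $|\mathcal I|=n$.*

**Proof:** It suffices to show that an index can be dropped whenever $\widehat{\mathbf x}=\widehat{\mathbf x}_{\mathcal I}$ and $|\mathcal I|>n$. If none can, then each $\mathcal Y[\mathcal I\setminus\{i\}]$, $i\in\mathcal I$, contains a point $\mathbf y_i\prec\widehat{\mathbf x}$. Together with $\widehat{\mathbf x}$ these are at least $n+2$ points, so they are affinely dependent. Separating the positive and negative coefficients of a dependence gives two disjoint groups of points whose convex hulls share a point $\mathbf y$ (Radon's argument).

For each $i\in\mathcal I$, one group omits $\mathbf y_i$ and hence lies in $\mathcal Y[\{i\}]$. Thus $\mathbf y\in\mathcal Y[\mathcal I]$. One group omits $\widehat{\mathbf x}$, so $\mathbf y\prec\widehat{\mathbf x}$. This contradicts $\widehat{\mathbf x}=\widehat{\mathbf x}_{\mathcal I}$. ■

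## 4 The Prohorov metric

For $\mathcal K\subseteq\mathcal H$ let $\mathcal K^r=\{\mathbf h\in\mathcal H:\inf_{\mathbf z\in\mathcal K}\|\mathbf h-\mathbf z\|\le r\}$. By definition,

$$\rho_p(\mathbb Q,\mathbb Q_0)=\inf\{r>0:\mathbb Q(\mathcal K)\le\mathbb Q_0(\mathcal K^r)+r\text{ for all Borel }\mathcal K\}.$$

The next lemma is this definition, restated for complements.

**Lemma 1** *Let $\mathbb Q\in\mathcal Q$, and let $\mathcal A,\mathcal C\subseteq\mathcal H$ be measurable sets with $\mathcal B(\mathbf h)\subseteq\mathcal C$ for all $\mathbf h\in\mathcal A$. Then $\mathbb Q_0(\mathcal A)\le\mathbb Q(\mathcal C)+\beta$.*

**Proof:** Let $\mathcal K\subseteq\mathcal H\setminus\mathcal C$ be compact. Distances to $\mathcal K$ are attained, so $\mathcal K^\beta$ is disjoint from $\mathcal A$. Letting $r\downarrow\beta$ in the definition gives

$$\mathbb Q(\mathcal K)\le\mathbb Q_0(\mathcal K^\beta)+\beta\le1-\mathbb Q_0(\mathcal A)+\beta.$$

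By inner regularity, the supremum of the left side over $\mathcal K$ is $1-\mathbb Q(\mathcal C)$. ■

## 5 Guarantees for the robust sampled problem

We begin with a single decision. Since $1-\gamma\le e^{-\gamma}$, the following theorem implies (I).

**Theorem 1** *If $\mathbf x\in\mathcal X\setminus\bar{\mathcal X}_\epsilon$, then $\mathbb P(\mathbf x\in\mathcal Y[N])\le(1-\gamma)^N$.*

**Proof:** Some $\mathbb Q\in\mathcal Q$ has $\mathbb Q(\mathcal C_x)<1-\epsilon$, so $\mathbb Q_0(\mathcal S_x)<1-\gamma$ by Lemma 1. The probability in question is $\mathbb Q_0(\mathcal S_x)^N$. ■

We turn to the entire feasible set.

**Theorem 2** *For every $\mathbb Q\in\mathcal Q$ and $N\ge1$,*

$$\mathbb P\big(\mathcal Y[N]\not\subseteq\mathcal X_\epsilon(\mathbb Q)\big)\le\frac{\pi_f(N)}{(1+\gamma)^N}.\tag{4}$$

**Proof:** Draw $\mathbf Z_1,\dots,\mathbf Z_N$ from $\mathbb Q$, independently of each other and of the $\mathbf H_i^0$. For $0\le k\le N$, let $\mathcal W_k=\mathcal Y[k]\setminus\mathcal X_\epsilon(\mathbb Q)$ be the set of bad decisions that survive the first $k$ robust constraints. Define

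$$T_k=\text{the number of patterns that }\mathcal W_k\text{ produces on }\mathbf Z_{k+1},\dots,\mathbf Z_N.$$

Then $T_0\le\pi_f(N)$. The only pattern on an empty list is the empty string, so $T_N$ is the indicator of $\mathcal W_N\neq\emptyset$, which is the event in (4). It therefore suffices to prove

$$\mathbb E\,T_{k-1}\ge(1+\gamma)\,\mathbb E\,T_k,\qquad k=1,\dots,N.\tag{5}$$

Condition on all samples except $\mathbf H_k^0$ and $\mathbf Z_k$. This fixes $\mathcal W_{k-1}$ and its partition into finitely many nonempty groups according to the pattern on $\mathbf Z_{k+1},\dots,\mathbf Z_N$. For one such group $\mathcal G$, put

$$\mathcal A=\bigcup_{\mathbf x\in\mathcal G}\mathcal S_x,\qquad\mathcal C=\bigcup_{\mathbf x\in\mathcal G}\mathcal C_x,\qquad\mathcal D=\bigcup_{\mathbf x\in\mathcal G}(\mathcal H\setminus\mathcal C_x).$$

The group contributes $\mathbf 1_{\mathcal A}(\mathbf H_k^0)$ to $T_k$, because its pattern is counted exactly when some member survives constraint $k$. It contributes $\mathbf 1_{\mathcal C}(\mathbf Z_k)+\mathbf 1_{\mathcal D}(\mathbf Z_k)$ to $T_{k-1}$, one pattern for each value that its members take at $\mathbf Z_k$.

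Lemma 1 gives $\mathbb Q(\mathcal C)\ge\mathbb Q_0(\mathcal A)-\beta$. Since $\mathcal G$ contains a bad decision, $\mathbb Q(\mathcal D)>\epsilon$. The expected contributions therefore satisfy

$$\mathbb Q(\mathcal C)+\mathbb Q(\mathcal D)\ \ge\ \mathbb Q_0(\mathcal A)+\gamma\ \ge\ (1+\gamma)\,\mathbb Q_0(\mathcal A).$$

Summing over the groups and removing the conditioning proves (5). ■

**Corollary 1** *Fix $\mathbb Q\in\mathcal Q$ and suppose $d_f<\infty$. Then $\mathbb P(\mathcal Y[N]\not\subseteq\mathcal X_\epsilon(\mathbb Q))\le\delta$ whenever*

$$N\ge\frac{2d_f}{\epsilon-\beta}\log_2\frac3{\epsilon-\beta}+\frac2{\epsilon-\beta}\log_2\frac1\delta.\tag{6}$$

*In particular, (II) holds.*

**Remark 1** The technical report [6] prints the hypothesis of (II) as $\beta+2^{-\beta/2}<1$, which no $\beta\ge0$ satisfies. We have stated (II) under the condition that its proof uses, namely $\beta+2^{-\epsilon/2}<1$, or equivalently $\mu<\epsilon$. That condition forces $\beta<0.35\,\epsilon$, whereas (6) needs only $\beta<\epsilon$.

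**Proof:** Take $t=\gamma/3$ in Proposition 1. We have $(1+\gamma/3)^2\le1+\gamma$, and $1+s\ge2^s$ for $s\in[0,1]$. Hence the right side of (4) is at most $(3/\gamma)^{d_f}2^{-\gamma N/2}$, which is at most $\delta$ under (6).

Moreover, $\mu=2\log_2(1+\beta2^{\epsilon/2})\ge2\log_2(1+\beta)\ge\beta$. In the setting of (II) we thus have $0<\epsilon-\mu\le\gamma$, so the right side of (3) is more than twice that of (6). ■

For the optimal solution we use the compression argument of Littlestone and Warmuth (see [7]), which was applied to convex programs in [4] and to (2) in [6]. Since $\binom Nn\le(eN/n)^n$, the result implies (III).

**Theorem 3** *For $N\ge n$,*

$$\mathbb P\big(\widehat{\mathbf x}\text{ exists and }\widehat{\mathbf x}\notin\bar{\mathcal X}_\epsilon\big)\le\binom Nn(1-\gamma)^{N-n}.$$

**Proof:** On this event, Proposition 2 gives a set $\mathcal I$ of size $n$ such that $\widehat{\mathbf x}_{\mathcal I}$ exists, lies outside $\bar{\mathcal X}_\epsilon$, and satisfies the other $N-n$ robust constraints. For a fixed $\mathcal I$, the samples indexed by $\mathcal I$ determine whether $\widehat{\mathbf x}_{\mathcal I}$ exists and what it is. Conditionally on them, Theorem 1 bounds the probability of these three properties by $(1-\gamma)^{N-n}$. Summing over $\mathcal I$ proves the claim. ■

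This completes the proof of (I)–(III).

**Remark 2** In Corollary 1, as in Lemma 7 of [6], the measure $\mathbb Q$ is fixed before sampling. The introduction of [6] speaks of the stronger inclusion $\mathcal Y[N]\subseteq\bar{\mathcal X}_\epsilon$. For $\beta>0$, no sample size depending only on $d_f,n,m,\epsilon,\beta,\delta$ can ensure that inclusion. The following example, modeled on [12], shows why.

Given $N$, choose $M$ with $1-N/M>\epsilon$. Let $\mathbb Q_0$ be uniform on $\{2,4,\dots,2M\}\subset\mathbf R$, and let $\mathcal X$ be the unit disk in $\mathbf R^2$. Assign distinct unit vectors $\mathbf x_{\mathcal J}$ and distinct numbers $s_{\mathcal J}\in(0,\beta)$ to the sets $\mathcal J\subseteq\{1,\dots,M\}$ of size $M-N$. Choose $a<1$ so that the caps $\{\mathbf x\in\mathcal X:\mathbf x_{\mathcal J}^T\mathbf x>a\}$ are disjoint.

Let $\mathcal H$ consist of the atoms of $\mathbb Q_0$, where we put $f=-1$, and the disjoint sets $\mathcal V_{\mathcal J}=\{2j+s_{\mathcal J}:j\in\mathcal J\}$, where we put $f(\mathbf x,\cdot)=\mathbf x_{\mathcal J}^T\mathbf x-a$. Every nonempty violation set is a single $\mathcal V_{\mathcal J}$, so $d_f=1$.

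Any $N$ samples avoid $\{2j:j\in\mathcal J\}$ for some $\mathcal J$, and then $\mathbf x_{\mathcal J}\in\mathcal Y[N]$. Shifting these atoms by $s_{\mathcal J}$ gives a measure in $\mathcal Q$ under which $\mathbf x_{\mathcal J}$ has violation probability $1-N/M>\epsilon$. Thus $\mathcal Y[N]\not\subseteq\bar{\mathcal X}_\epsilon$ with probability one.

## 6 Conclusion

The guarantees of Erdoğan and Iyengar follow from the definition of the Prohorov metric and elementary counting. The central observation is (5): exchanging one test point for one robust constraint divides the expected number of patterns of bad decisions by at least $1+\epsilon-\beta$. Its proof does not use convexity, so for $\beta=0$ it is also a proof of the $\epsilon$-net theorem for general measurable set systems.

We have not tried to optimize the bounds. Theorem 3 is at least as strong as (III), but it does not reach the binomial-tail bounds known for sampled convex programs [2, 5]. It would be interesting to know whether a one-step inequality like (5) can produce those as well.
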